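\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bm}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ul}{\underline}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{\large\bf The optimal mean squared discretization error of replica exchange preconditioned Crank-Nicolson Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
Replica exchange preconditioned Crank-Nicolson Langevin dynamics (repCNLD) samples a multimodal posterior with two discretized Langevin chains that exchange their temperatures at random. Ou, Zhang and Lin give a bound of order $\delta$, the step size, for its mean squared error on a finite time interval. In this work, we show that the exact order of this error under the best coupling is $\delta^2\log(1/\delta)$. We construct a single coupling of the trajectories of the scheme and of the diffusion that attains this rate at every time in the interval. We then prove that no coupling attains a better rate, even on average over time. Both results hold for every energy function with a Lipschitz gradient; no dissipativity, convexity or further smoothness is assumed, and the algorithm is unchanged. The choice of coupling is essential, since the error is at least of order $\delta$ when both processes are driven by the same Brownian motion.

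\section{Introduction}

Langevin samplers are a standard way to explore the posterior distribution of a Bayesian inverse problem. When the prior is Gaussian, the preconditioned Crank-Nicolson (pCN) discretization \cite{cotter} is attractive because it leaves the prior invariant in the absence of data. A single chain can remain in one mode of the posterior for a long time. Replica exchange addresses this with a second chain at a higher temperature \cite{dupuis,chen}. Ou, Zhang and Lin \cite{ou} combine the two ideas in the repCNLD method, which discretizes the replica exchange preconditioned Langevin diffusion (repLD). The Langevin moves are not corrected by an acceptance step, so the accuracy of the method is governed by the step size $\delta$.

For a smooth and dissipative energy, \cite[Theorem 2.3]{ou} bounds the mean squared error on $[0,T]$ by a constant times $\delta$. The argument follows Chen et al.\ \cite{chen} and drives the scheme and the diffusion by the same Brownian motion. The analyses of the stochastic gradient variants in \cite{deng,li} use the same framework, and we know of no published bound of higher order. For general diffusions with state-dependent switching, Shao \cite{shao} proves strong convergence of the Euler scheme in $L^1$.

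A sampler only has to reproduce the law of the diffusion, so any coupling may be used to measure its error. For diffusions without switching, this freedom is known to help. Alfonsi, Jourdain and Kohatsu-Higa obtain the pathwise Wasserstein rate $\delta^{2/3-\varepsilon}$ in dimension one \cite{ajk1}, and the rate $\delta\sqrt{\log(1/\delta)}$ for the time marginals in any dimension \cite{ajk2}. Davie \cite{davie} reaches order one under a nondegeneracy condition with a dyadic coupling; see also \cite{clement}. In these works the diffusion coefficient is a smooth function of the position. In the repLD it jumps, at a rate that depends on the position, is not differentiable, and is not bounded away from zero. Moreover, if a coupling lets the temperatures disagree for a time of order one with probability $\delta$, this event alone can contribute $\delta$ to the mean squared error. To do better, one has to displace many swaps slightly instead of losing a few of them.

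We carry this out and determine its exact cost. Our results are the following.
\begin{enumerate}
\item We couple the trajectories of the repLD and the repCNLD so that the mean squared error is $O(\delta^2\log(1/\delta))$ at every time in $[0,T]$. Of the two assumptions in \cite{ou}, only smoothness is kept.
\item We prove a matching lower bound for every coupling and every smooth energy function. In particular, the logarithm cannot be removed.
\item We show that a common Brownian motion cannot give an error of smaller order than $\delta$.
\end{enumerate}

Section 2 defines the diffusion and the scheme. Section 3 states the results and describes the coupling, and Section 4 gives conclusions and open questions. All proofs are in the Appendix.

\section{Replica exchange pCN Langevin dynamics}

\subsection{Bayesian inference}

Let the unknown in $\R^n$ have the prior $\mathcal N(m,B)$, with $B$ symmetric positive definite, and let $\psi$ be the negative log-likelihood. The posterior is proportional to $e^{-U}$, where
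\[
U(x)=\tfrac12(x-m)^TB^{-1}(x-m)+\psi(x).
\]
With $|\cdot|$ the Euclidean norm, our only assumption on the energy function $U$ is
\begin{equation}\label{smooth}
|\nabla U(x)-\nabla U(y)|\le K|x-y|,\qquad x,y\in\R^n .
\end{equation}

\subsection{Replica exchange preconditioned Langevin diffusion}

Fix temperatures $0<\tau_1<\tau_2$, a swapping intensity $c>0$, and an initial point $\bm\xi_0\in\R^{2n}$. As in the error analyses of \cite{chen,ou}, we let the particles exchange temperatures rather than positions \cite{dupuis}. The label $e=0$ means that the first particle is the colder one, and $e=1$ that the second one is. For $x=(x^{(1)},x^{(2)})\in\R^{2n}$, put
\[
b(x)=-\big(B\nabla U(x^{(1)}),\,B\nabla U(x^{(2)})\big),\qquad
\Delta(x)=\Big(\frac1{\tau_1}-\frac1{\tau_2}\Big)\big(U(x^{(2)})-U(x^{(1)})\big),
\]
\[
s_0(x)=\min\{1,e^{-\Delta(x)}\},\qquad s_1(x)=\min\{1,e^{\Delta(x)}\}.
\]
Thus $s_e$ is the swapping function of \cite{ou} with the colder particle as its first argument. We define the noise matrix for all $e\in[0,1]$, since fractional labels occur in the proofs:
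\[
\tau(e)=\tau_1+(\tau_2-\tau_1)e,\qquad
\sigma_e=\operatorname{diag}\big(\sqrt{2\tau(e)B},\ \sqrt{2\tau(1-e)B}\big).
\]
The repLD is the solution of
\begin{equation}\label{repLD}
\bm\xi_t=\bm\xi_0+\int_0^tb(\bm\xi_r)\dd r+\int_0^t\sigma_{\alpha_r}\dd W_r ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^{2n}$, and the label $\alpha_t\in\{0,1\}$ starts at $0$ and flips at the rate $c\,s_{\alpha_t}(\bm\xi_t)$.

\subsection{The preconditioned Crank-Nicolson discretization}

Let $t_k=k\delta$, $\ul t=\lfloor t/\delta\rfloor\delta$ and $\eta=2/(2+\delta)$. The repCNLD scheme, with the continuous-time interpolation of \cite{ou}, is
\begin{equation}\label{repCNLD}
\bm\xi^\delta_t=\bm\xi_0+\eta\int_0^tb(\bm\xi^\delta_{\ul r})\dd r+\eta\int_0^t\sigma_{a_r}\dd W'_r ,
\end{equation}
where $W'$ is a standard Brownian motion. The label $a_t$ starts at $0$ and is constant on each interval $[t_k,t_{k+1})$. At time $t_k$, $k\ge1$, it flips with probability $c\delta\,s_{a_{t_k-}}(\bm\xi^\delta_{t_k})$.

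\section{Discretization error}

\subsection{The optimal rate}

A \emph{coupling} is a realization of the two processes \eqref{repLD} and \eqref{repCNLD}, for $t\in[0,T]$, on one probability space. In the following theorems, $C$ and $\delta_0$ are positive constants that may depend on $n,\tau_1,\tau_2,c,U,B,\bm\xi_0$ and $T>0$, but not on $\delta$.

\begin{thm}[Discretization error]\label{upper}
Assume \eqref{smooth}. For every $\delta\le\delta_0$ there is a coupling such that
\[
\E\big[|\bm\xi_t-\bm\xi^\delta_t|^2\big]\le C\delta^2\log(1/\delta)\qquad\text{for all }t\in[0,T].
\]
\end{thm}

The coupling does not depend on $t$. The theorem therefore controls functionals of the whole trajectory, such as time averages, as well as the $2$-Wasserstein distance between the time marginals.

\begin{thm}[Optimality]\label{lower}
Assume \eqref{smooth}. For every $\delta\le\delta_0$ and every coupling,
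\[
\int_0^T\E\big[|\bm\xi_t-\bm\xi^\delta_t|^2\big]\dd t\ge C^{-1}\delta^2\log(1/\delta).
\]
\end{thm}

\begin{thm}[Common Brownian motion]\label{common}
Assume \eqref{smooth}. Suppose that $W'=W$ is a Brownian motion for a filtration to which both labels are adapted. Then for every $\delta\le\delta_0$,
\[
\sup_{t\le T}\E\big[|\bm\xi_t-\bm\xi^\delta_t|^2\big]\ge C^{-1}\delta .
\]
\end{thm}

\begin{rem}
The estimate in \cite{ou} is formulated with $W'=W$. Theorem \ref{upper} concerns the same processes and the same error, under a different coupling. By Theorem \ref{common}, any improvement of the order requires such a change. Our proofs do not use the estimates of \cite{chen,ou}.
\end{rem}

\subsection{Construction of the coupling}

The coupling is built in two stages. In the first, we round the swapping times of the diffusion to the grid and couple the noises so that they nearly agree at corresponding swaps. This gives a process close to $\bm\xi$ whose law has a density $1+O(\delta)$ with respect to the scheme, apart from an integrable singularity when two swaps are close. The quadrature errors are treated with the forward-backward martingale decomposition of \cite{lyons,follmer}. Related first-order estimates with only one derivative appear in \cite{altmeyer} for occupation times, and in \cite{pedrotti} for a single Langevin chain.

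In the second stage, we remove this density by transport. The main tool is a Poincar\'e-type inequality for the trajectories of the scheme, with a constant of order $\log(1/\delta)$. We prove it by the method of canonical paths \cite{jerrum}. Our paths slide a swap along the time axis, or create and annihilate a pair of swaps. Since $\max\{s_0,s_1\}=1$, the direction of sliding can always be chosen to avoid very small rates. Along these paths the noise is given by a time-changed L\'evy--Ciesielski expansion \cite{ciesielski}, in the spirit of the dyadic couplings in \cite{davie}. The passage from a dual Sobolev bound to a Wasserstein bound is a variant of the argument of Peyre \cite{peyre}.

Moving a swap at time $v$ by one step contributes about $\delta^2/(|t-v|+\delta)$ to the squared error at time $t$. The integral of this quantity produces the logarithm. For Theorem \ref{lower}, we show that the swaps must be displaced by order $\delta$ on average, and that this displacement can be detected at order $\log(1/\delta)$ almost orthogonal scales.

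\section{Conclusions}

Under the best coupling, the mean squared error of the repCNLD method on a finite interval has the exact order $\delta^2\log(1/\delta)$, for every energy with a Lipschitz gradient. A root mean squared accuracy $\varepsilon$ along the trajectory therefore takes order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ steps, whereas a mean squared bound of order $\delta$ calls for $\varepsilon^{-2}$ steps.

As in \cite{ou}, the constants depend on the dimension, the swapping intensity and the length of the interval. We have not addressed whether one coupling can achieve this rate on an infinite interval. The multi-variance scheme of \cite{ou}, which uses an approximate energy in the hot chain, is also left open.

\section*{Appendix}

\subsection*{Notation and standard facts}

Write $X=\bm\xi$, $Y=\bm\xi^\delta$ and $\Lambda=\log(1/\delta)$. The step $\delta$ is always small, and constants may change from line to line. They are uniform for $T$ in compact subsets of $(0,\infty)$. We may therefore round $T$ to a multiple of $\delta$, upwards for Theorem \ref{upper} and downwards for the other two. \emph{Cell} $k$ is $[t_k,t_{k+1})$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $1\le q<\infty$. For a path, $\|\cdot\|_\infty$ is the supremum norm and $[\cdot]_{1/4}$ is the $\frac14$-H\"older seminorm.

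\medskip\noindent\emph{Labels and noise.}
A \emph{label path} is a right-continuous map $\alpha:[0,T)\to\{0,1\}$ with $\alpha_0=0$ and a finite set $S(\alpha)$ of jumps. Put $N=N(\alpha)=|S(\alpha)|$. Its \emph{runs} are its maximal intervals of constancy. A \emph{grid path} is a label path whose jumps lie in $\delta\mathbb Z$, and sums over $a$ range over grid paths.

For measurable $\alpha:[0,T)\to[0,1]$, let $\gamma_\alpha$ be the Gaussian law of $M=\int_0^\cdot\sigma_{\alpha_r}\dd W_r$, and put $R=R(M)=1+[M]_{1/4}$. The coordinates of $\operatorname{diag}(2B,2B)^{-1/2}M$ are independent Brownian motions run at speeds in $[\tau_1,\tau_2]$. Hence, by Fernique's theorem, $\E e^{R^2/C}\le C$ under every $\gamma_\alpha$.

Let $\Phi(M)$ and $\Phi^\delta(M)$ solve \eqref{repLD} and \eqref{repCNLD} with the stochastic integral replaced by a given path $M$. By Gr\"onwall's inequality, their supremum norms and H\"older seminorms are at most $CR$, their drift parts are $CR$-Lipschitz in time, and
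\begin{equation}\label{gron}
|\Phi(M)_t-\Phi(M')_t|\le|M_t-M'_t|+C\int_0^t|M_r-M'_r|\dd r .
\end{equation}
The same holds for $\Phi^\delta$ with $\ul r$ in the integrand. By \eqref{smooth},
\begin{equation}\label{lip}
|s_e(x)-s_e(y)|\le|\log s_e(x)-\log s_e(y)|\le|\Delta(x)-\Delta(y)|\le C(1+|x|+|y|)|x-y| .
\end{equation}

\medskip\noindent\emph{Densities.}
Let $\mathrm d\alpha$ be Lebesgue measure on the ordered jump times, summed over their number. Conditioning on the Brownian motion shows that the label and the noise of the repLD have the joint law $p(\alpha,M)\dd\alpha\,\gamma_\alpha(\mathrm dM)$, where
\[
p(\alpha,M)=\exp\Big(-c\int_0^Ts_{\alpha_t}(X_t)\dd t\Big)\prod_{u\in S(\alpha)}c\,s_{\alpha_{u-}}(X_u),\qquad X=\Phi(M).
\]
For the scheme the joint law is $\PP^\delta=p^\delta(a,M)\gamma_a(\mathrm dM)$, with expectation $\E^\delta$, where
\[
p^\delta(a,M)=\prod_{v\in S(a)}c\delta\,s_{a_{v-}}(Y_v)\prod_{t_k\in(0,T)\setminus S(a)}\big(1-c\delta\,s_{a_{t_k}}(Y_{t_k})\big),\qquad Y=\Phi^\delta(M).
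\]
The last product lies in $[e^{-2cT},1]$. In particular,
\begin{equation}\label{dom}
p(\alpha,M)\le c^{N(\alpha)},\qquad p^\delta(a,M)\le(c\delta)^{N(a)} .
\end{equation}

\medskip\noindent\emph{Counting.}
For $A>0$ we have $\int A^{N}\dd\alpha=e^{AT}$ and $\sum_a(A\delta)^{N}\le e^{AT}$. Prescribing $j$ of the jumps of $a$ multiplies the last bound by $(A\delta)^j$. Let $v^-$ be the last jump of $a$ strictly before $v$, or $0$ if there is none, and put
\[
w(a)=1+\sum_{v\in S(a)}(v-v^-)^{-1/2},\qquad \kappa(t)=\frac{\delta}{\sqrt{|t|+\delta}} .
\]
A shift of $t$ by at most $\delta$ changes $\kappa(t)$ by a factor of at most $\sqrt2$. For $t\in[0,T]$ we have $\int_0^T\kappa(t-r)\dd r\le C\delta$, $\sum_k\kappa(t-t_k)\le C$ and $\sum_k\kappa(t-t_k)^2\le C\delta\Lambda$. Using $w^2\le(N+1)(1+\sum_v(v-v^-)^{-1})$ and prescribing one or two jumps, we get
\begin{equation}\label{count}
\sum_a(A\delta)^{N(a)}\Big(\delta^2w(a)^2+\sum_{v\in S(a)}\kappa(t-v)^2\Big)\le C_A\delta^2\Lambda .
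\end{equation}

We call a function $\Gamma(a,M)\ge0$ \emph{moderate} if, for every $q$, $\|\Gamma(a,\cdot)\|_{L^q(\gamma_a)}\le C_q^{N(a)+1}$ with $C_q$ independent of $a$ and $\delta$. The functions $C^N$ and $e^{CR}$ are moderate, and so are sums and products of moderate functions. By \eqref{dom}, $\E^\delta\Gamma\le C$ for moderate $\Gamma$.

\medskip\noindent\emph{Three known results.}
\begin{itemize}
\item[(F1)] (Gaussian Poincar\'e inequality.) The variance of a Lipschitz functional of Brownian motion is at most the expected squared Cameron--Martin norm of its gradient.
\item[(F2)] (\cite[Theorem 8.3.1]{ags}.) Let $(\mu_\theta)_{0\le\theta\le1}$ be a weakly continuous curve of laws with finite second moments on a Euclidean space. If $\partial_\theta\mu_\theta+\operatorname{div}(V_\theta\mu_\theta)=0$ in distributions, then $\mathcal W_2(\mu_0,\mu_1)\le\int_0^1\|V_\theta\|_{L^2(\mu_\theta)}\dd\theta$, where $\mathcal W_2$ is the $2$-Wasserstein distance.
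\item[(F3)] (\cite{fan}.) Let $H(\pi,\omega)$ be real valued, convex and lower semicontinuous in $\pi$ on a compact convex set, and concave in $\omega$ on a convex set. Then $\min_\pi\sup_\omega H=\sup_\omega\min_\pi H$.
\end{itemize}

\subsection*{Proof of theorem \ref{upper}}

Lemmas \ref{quad}--\ref{reduce} form the first stage of the construction, and Lemmas \ref{dyadic}--\ref{weight} the second.

\begin{lem}[Prescribed labels]\label{quad}
Put $\bar X=\Phi(M)$ and $Y=\Phi^\delta(M)$. The following functions of $(a,M)$ are moderate:
\[
\delta^{-1}\|\bar X-Y\|_\infty,\qquad
\delta^{-1}\Big|\int_0^T\big(s_{a_t}(\bar X_t)-s_{a_t}(\bar X_{\ul t})\big)\dd t\Big| .
\]
\end{lem}

\begin{proof}
Fix $a$, let $M\sim\gamma_a$, and let $[u,u+\ell)$ be a run with label $e$. Let $\phi$ be locally Lipschitz with $|\nabla\phi(x)|\le C(1+|x|)$. For a path $z$, put $Q_t(z)=\int_u^t(\phi(z_r)-\phi(z_{\ul r}))\dd r$. We claim that
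\begin{equation}\label{Q}
\Big\|\sup_{u\le t\le u+\ell}|Q_t(\bar X)|\Big\|_q\le C_q\delta .
\end{equation}

First consider $z=\bm\xi_0+M$ in place of $\bar X$. By mollification we may take $\phi$ smooth. On the run, $z_{u+r}=z_u+\sigma_eW_r$ for a Brownian motion $W$ independent of $z_u$. For a grid time $t$, integration by parts on each cell gives
\[
Q_t(z)=\int_u^t(\ul r+\delta-r)\,\nabla\phi(z_r)\circ\mathrm dz_r .
\]
This Stratonovich integral is the average of a forward and a backward It\^o integral, and its integrand is bounded by $C\delta R$. In the filtration generated by $z_u$ and $\widehat W_r=W_{\ell-r}$, we have $\mathrm d\widehat W_r=\mathrm d\beta_r-\widehat W_r(\ell-r)^{-1}\mathrm dr$ for a Brownian motion $\beta$. Also $\|\int_0^\ell|W_r|r^{-1}\mathrm dr\|_q\le C_q$. The Burkholder--Davis--Gundy inequality, applied in both time directions, bounds the maximum over grid times by $C_q\delta$ in $L^q$. An incomplete cell adds at most $C\delta R^2$.

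By Girsanov's theorem, the law of $\bar X$ has a density $\Pi$ with respect to the law of $z$. With $h_r=\sigma_{a_r}^{-1}b(\bar X_r)$, which satisfies $|h_r|\le CR$, the Cauchy--Schwarz inequality gives
\[
\E\,\Pi(z)^{1+\epsilon}=\E\exp\Big(\epsilon\int_0^Th\cdot\mathrm dW+\frac\epsilon2\int_0^T|h|^2\dd r\Big)
\le\Big(\E\,e^{(\epsilon+2\epsilon^2)CR^2}\Big)^{1/2}\le C
\]
for a small $\epsilon>0$ independent of $a$. Here $W$ is the Brownian motion driving $M$. H\"older's inequality now gives \eqref{Q}.

Take $\phi=s_e$ and sum over the $N+1$ runs to get the second assertion. For the first, write
\[
\bar X_t-Y_t=\int_0^t\big(b(\bar X_r)-b(\bar X_{\ul r})\big)\dd r+\int_0^t\big(b(\bar X_{\ul r})-b(Y_{\ul r})\big)\dd r+O(\delta R),
\]
where we used $1-\eta\le\delta$. Apply \eqref{Q} to the coordinates of $b$, and then Gr\"onwall's inequality.
\end{proof}

\begin{lem}[Matched jumps]\label{pin}
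Let a label path $\alpha$ have jumps $u_1<\dots<u_N$, and let a grid path $a$ have jumps $v_1<\dots<v_N$ with $0\le v_i-u_i<\delta$. There is a coupling of $M'\sim\gamma_\alpha$ and $M\sim\gamma_a$ such that, for all $i$, $t$ and $q$,
\[
\|M'_{u_i}-M_{v_i}\|_q\le C_q\delta w(a),\qquad
\|M'_t-M_t\|_q\le C_q\Big(\delta w(a)+\sum_{j=1}^N\kappa(t-v_j)\Big).
\]
\end{lem}

\begin{proof}
For an interval $J$, let $W^J$ be zero before $J$, a Brownian motion on $J$, and constant after $J$. We first couple $W^{[0,\ell]}$ and $W^{[0,\ell']}$ when $0\le d=\ell'-\ell\le\delta$. Take a standard Gaussian vector $\zeta$ and an independent Brownian motion $\beta$. Set
\[
W^{[0,\ell]}_t=\frac{t}{\sqrt\ell}\,\zeta+\int_0^t\frac{\ell-t}{\ell-r}\dd\beta_r,\qquad t<\ell,
\]
and use the same formula, with the same $\zeta$ and $\beta$, for $\ell'$. The terminal values differ by at most $d|\zeta|/\sqrt{\ell'}$. For $t<\ell$, the coefficients of $\zeta$ differ by at most $d/\sqrt{\ell'}$, and the kernels differ by
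\[
\frac{(t-r)d}{(\ell-r)(\ell'-r)}\le\frac d{\ell'-r}.
\]
So the difference has $L^q$ norm at most $C_qd/\sqrt{\ell'-t}\le C_q\kappa(\ell'-t)$, because $\ell'-t\ge d$. For $\ell\le t\le\ell'$ the norm is at most $C_q\sqrt\delta$. At all times it is therefore at most $C_q(\delta/\sqrt{\ell'}+\kappa(t-\ell'))$. Reversing the increments in time gives the same result for nested intervals with a common right endpoint, with $\kappa$ centered at the left endpoint.

Put $u_0=v_0=0$ and $u_{N+1}=v_{N+1}=T$. Each noise is the sum, over its runs $J$, of independent processes $\sigma_eW^J$. Independently for each $i$, couple the processes for $[u_i,u_{i+1}]$ and $[v_i,v_{i+1}]$ through the process for $[u_i,v_{i+1}]$. This interval contains both and has length $\ell'\ge v_{i+1}-v_i$. The terms $\delta/\sqrt{\ell'}$ with $i<N$ sum to at most $\delta w(a)$. The term with $i=N$ only occurs for $t\ge u_N$, where it is at most $C\kappa(t-v_N)$. Finally, $M'_{u_i}$ and $M_{v_i}$ are the sums of the terminal values of the first $i$ runs.
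\end{proof}

Define the sets
\[
G=\{(a,M):N\le\Lambda,\ R\le\Lambda\},\qquad G'=\{(a,M):N\le\Lambda,\ R\le\Lambda^2\}.
\]
Since $e^{4N}$ and $e^{4R}$ are moderate, $\PP^\delta(G^c)\le C\delta^4$.

\begin{lem}[Reduction to a change of density]\label{reduce}
There are a probability density $f$ with respect to $\PP^\delta$ and a moderate function $\Gamma$ with the following properties.
\begin{enumerate}
\item[(i)] $|f-1|\le\delta\,w\,\Gamma\,\one_G$.
\item[(ii)] The repLD $X$ can be coupled with a pair $(a,M)\sim f\PP^\delta$ so that $\E|X_t-\Phi^\delta(M)_t|^2\le C\delta^2\Lambda$ for all $t\le T$.
\item[(iii)] In this coupling, $a_t=\alpha_{\ul t}$ for all $t<T$ with probability at least $1-C\delta^4$.
\end{enumerate}
\end{lem}

\begin{proof}
To a label path $\alpha$ associate the grid path $a_t=\alpha_{\ul t}$, so that $N(a)\le N(\alpha)$. Call $\alpha$ \emph{regular} if each interval $(t_{k-1},t_k]$ contains at most one jump and the last one contains none. Given $a$, with $N=N(a)$, the regular paths associated with it have $\mathrm d\alpha$-measure $\delta^N$. The irregular ones have $A^{N(\alpha)}\mathrm d\alpha$-measure
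\begin{equation}\label{irr}
\sinh(A\delta)^N\cosh(A\delta)^{T/\delta-1-N}e^{A\delta}-(A\delta)^N\le C_A\delta\,(A\delta)^N ,
\end{equation}
since $x^{-1}\sinh x\le\cosh x\le e^{x^2/2}$.

Let $\tilde\gamma_\alpha(\mathrm dM',\mathrm dM)$ be the coupling of Lemma \ref{pin} if $\alpha$ is regular, and the coupling by a common Brownian motion otherwise. We work under the probability measure $p(\alpha,M')\dd\alpha\,\tilde\gamma_\alpha(\mathrm dM',\mathrm dM)$, under which $X=\Phi(M')$ is the repLD. Put $\bar X=\Phi(M)$ and $Y=\Phi^\delta(M)$.

For regular $\alpha$, \eqref{gron} and Lemmas \ref{quad} and \ref{pin} give
\[
\E_{\tilde\gamma_\alpha}|X_t-Y_t|^2\le C^{N+1}\Big(\delta^2w(a)^2+\sum_{v\in S(a)}\kappa(t-v)^2\Big).
\]
For irregular $\alpha$, the labels differ on a set of length at most $N(\alpha)\delta$. Hence $\|X_t-Y_t\|_q\le C_q^{N(\alpha)+1}\sqrt\delta$ under $\tilde\gamma_\alpha$. By \eqref{dom}, \eqref{count} and \eqref{irr},
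\begin{equation}\label{stage1}
\E|X_t-Y_t|^2\le C\delta^2\Lambda .
\end{equation}

We now compare the law of $(a,M)$ with $\PP^\delta$. For regular $\alpha$, let $L=\log\big(\delta^Np(\alpha,M')/p^\delta(a,M)\big)$. Then
\[
L=\sum_i\log\frac{s_{a_{v_i-}}(X_{u_i})}{s_{a_{v_i-}}(Y_{v_i})}-c\int_0^T\big(s_{a_t}(X_t)-s_{a_t}(Y_{\ul t})\big)\dd t+O((N+1)\delta).
\]
In the sum, use \eqref{lip} and
\[
X_{u_i}-Y_{v_i}=(M'_{u_i}-M_{v_i})+\int_0^{u_i}\big(b(X_r)-b(\bar X_r)\big)\dd r-\int_{u_i}^{v_i}b(\bar X_r)\dd r+(\bar X-Y)_{v_i}.
\]
In the integral, pass from $X_t$ to $\bar X_t$, then to $\bar X_{\ul t}$, and then to $Y_{\ul t}$. Lemmas \ref{quad} and \ref{pin}, together with $\int\kappa\le C\delta$, show that
\begin{equation}\label{L}
\|L\|_{L^q(\tilde\gamma_\alpha)}\le C_q^{N+1}\delta\,w(a).
\end{equation}
For irregular $\alpha$, define $L$ as the sum over $i$ alone, where $v_i$ runs over $S(a)$ and $u_i$ is the first jump of $\alpha$ in $(v_i-\delta,v_i]$. Since $\alpha_{u_i-}=a_{v_i-}$, on $\{|L|\le1\}$ we have
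\begin{equation}\label{irr2}
p(\alpha,M')\le C\,c^{N(\alpha)}(c\delta)^{-N(a)}p^\delta(a,M).
\end{equation}
In both cases $\|L\|_{L^q(\tilde\gamma_\alpha)}\le C_q^{N(\alpha)+1}\sqrt\delta$; for regular $\alpha$ this follows from $w\le(N+1)\delta^{-1/2}$. Taking $q=8$ gives $\PP(|L|>1)\le C\delta^4$.

Let $f_0\PP^\delta$ be the law of $(a,M)$ restricted to the event $\{|L|\le1\}$. By \eqref{irr} and \eqref{irr2},
\[
f_0(a,M)=\delta^{-N}\int\E_{\tilde\gamma_\alpha}\big[e^L\one_{|L|\le1}\mid M\big]\dd\alpha+O(\delta),
\]
where the integral is over the regular paths associated with $a$. Hence $f_0\le C$. Since $|e^L\one_{|L|\le1}-1|\le2|L|$, \eqref{L} shows that $|f_0-1|/(\delta w)$ is moderate.

Let $f=1$ on $G^c$, and on $G$ let $f$ be the multiple of $f_0$ for which $\E^\delta f=1$. The multiplier is $1+O(\delta^4)$, so (i) holds. The law of $(a,M)$ is within $C\delta^4$ of $f\PP^\delta$ in total variation. We may thus change $(a,M)$ on an event of probability at most $C\delta^4$ so that its law becomes $f\PP^\delta$. This gives (iii). Fourth moments are bounded before and after the change, so the change adds at most $C\delta^2$ to \eqref{stage1}. This gives (ii).
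\end{proof}

\begin{lem}[Simultaneous construction of the noises]\label{dyadic}
Let $u<T$ be a grid time. There are a family $Z$ of independent standard Gaussian variables and a function $R_Z\ge1$ of $Z$ with the following property. For every $a:[u,T)\to[0,1]$ that is constant on cells, there is a process $M^a=M^a(Z)$ with the law of $\int_u^\cdot\sigma_{a_r}\dd W_r$, which determines $Z$, and
\[
C^{-1}R_Z\le1+[M^a]_{1/4}\le CR_Z,\qquad
\|M^a-M^{a'}\|_\infty\le CR_Z\Big(\int_u^T|a_r-a'_r|\dd r\Big)^{1/4}.
\]
Moreover, $M^a$ is continuously differentiable in the value of $a$ on cell $j$, and this derivative satisfies $\|\partial_jM^a_t\|_q\le C_q\kappa(t-t_j)$. The constants do not depend on $u$.
\end{lem}

\begin{proof}
It suffices to construct a scalar Brownian motion with the variance measure $\mathsf V(\mathrm dt)=\tau(a_t)\dd t$; the coordinates of the second particle use $1-a$. For a dyadic subinterval $I$ of $[u,T]$ with halves $I'$ and $I''$, put
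\[
e^a_I(t)=\Big(\frac{\mathsf V(I')\mathsf V(I'')}{\mathsf V(I)}\Big)^{1/2}
\Big(\frac{\mathsf V(I'\cap[u,t])}{\mathsf V(I')}-\frac{\mathsf V(I''\cap[u,t])}{\mathsf V(I'')}\Big).
\]
Attach to $I=[u,T]$ the additional function $\mathsf V([u,t])/\mathsf V(I)^{1/2}$. These functions are the primitives of the orthonormal Haar basis of $L^2(\mathsf V)$, so $M^a=\sum_IZ_Ie^a_I$ has the required law. The density of $\mathsf V$ is affine in $a$ and lies in $[\tau_1,\tau_2]$. Therefore
\[
|e^a_I|\le C|I|^{1/2}\one_I,\qquad
|\partial_te^a_I|\le C|I|^{-1/2}\one_I,\qquad
|\partial_je^a_I|\le C|I|^{-1/2}\,|I\cap[t_j,t_{j+1})|\,\one_I .
\]

Set $R_Z=1+\sup_I|I|^{1/4}|Z_I|$, which is almost surely finite. Summing over the dyadic lengths $h$, we have $\sum_hh^{-1/4}\min\{h^{1/2},h^{-1/2}d\}\le Cd^{1/4}$. Taking $d=|t-t'|$ and $d=\int|a-a'|$ gives the two upper bounds in the statement. Conversely, $Z_I$ is a combination of the increments of $M^a$ over $I'$ and $I''$ with coefficients $O(|I|^{-1/2})$, which gives the lower bound.

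The differentiated series converges uniformly. If $t$ is at distance $d$ from cell $j$, then $\partial_jM^a_t$ is a centered Gaussian variable with variance at most
\[
C\sum_{h\ge d}\frac{\min\{h,\delta\}^2}{h}\le\frac{C\delta^2}{d+\delta}.\qedhere
\]
\end{proof}

Unless stated otherwise, we take $u=0$. We identify $(a,M^a)$ with $(a,Z)$ and write $Y^a=\Phi^\delta(M^a)$. Let $Y^{a,j,\theta}$ be the trajectory obtained when the value of $a$ on cell $j$ is replaced by $\theta\in[0,1]$. It is Lipschitz in $\theta$. Applying \eqref{gron} to difference quotients gives, for almost every $\theta$,
\begin{equation}\label{speed}
\|\partial_\theta Y^{a,j,\theta}_t\|_q\le C_q\big(\kappa(t-t_j)+\delta\big)\le C_q\,\kappa(t-t_j).
\end{equation}
The same bound holds when the noise is fixed up to a grid time $u\le t_j$ and is continued by Lemma \ref{dyadic}.

Fix a finitely supported probability measure $\omega$ on $[0,T]$. We regard trajectories as points of the Euclidean space $L^2(\omega;\R^{2n})$, with norm $|\cdot|_\omega$. No constant below depends on $\omega$. Let $\mu$ and $\nu$ be the laws of $Y^a$ in this space under $\PP^\delta$ and $f\PP^\delta$.

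Let $\partial a$ be the set of cells with an endpoint in $S(a)$, so that $|\partial a|\le2N$. Define a third law $\lambda$ as follows. Draw $(a,Z)$ from $\PP^\delta$ and $\theta$ uniformly from $[0,1]$. Return $Y^{a,j,\theta}$ with probability $1/(4N+4)$ for each $j\in\partial a$, and return $Y^a$ otherwise. By \eqref{dom}, \eqref{count} and \eqref{speed},
\begin{equation}\label{lambda}
\mathcal W_2(\lambda,\mu)\le C\delta\sqrt\Lambda .
\end{equation}
Let $F$ be a smooth function with compact support on $L^2(\omega;\R^{2n})$, and put $\cE=\int|\nabla F|_\omega^2\dd\lambda$. By construction,
\begin{equation}\label{energy}
\E^\delta\Big[|\nabla F(Y^a)|_\omega^2+\frac1{N+1}\sum_{j\in\partial a}\int_0^1|\nabla F(Y^{a,j,\theta})|_\omega^2\dd\theta\Big]\le4\cE .
\end{equation}
Let $g$ be the Gaussian mean of $F(Y^a)$ for the constant path $a\equiv0$.

\begin{lem}[Poincar\'e-type inequality]\label{poincare}
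If $\Gamma$ is moderate and vanishes outside $G'$, then
\[
\E^\delta\big[\Gamma\,|F(Y)-g|\big]\le C\sqrt{\Lambda\cE}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: decomposition.}
Write $a_k$ for the label on cell $k$. The \emph{history} $\mathcal F_k$ consists of the noise on $[0,t_k]$ and the labels $a_0,\dots,a_{k-1}$. Continue the history with the label frozen at $e$ on $[t_k,T)$. Let $g_k^e$ and $d_k^e$ be the resulting conditional means of $F$ and $|\nabla F|_\omega^2$. Then
\begin{equation}\label{tele}
F(Y)-g=\sum_{0\le t_k<T}\big(g_{k+1}^{a_k}-g_k^{a_k}\big)+\sum_{t_k\in S(a)}\big(g_k^{a_k}-g_k^{a_{k-1}}\big).
\end{equation}
Given the past and the future Brownian motion, the probability of no further flip is at least $e^{-2cT}$. The events that the last flip occurs at $t_k$ are disjoint. Therefore \eqref{energy} gives
\begin{equation}\label{dk}
\E^\delta d_k^{a_k}\le C\cE,\qquad \E^\delta d_k^{a_{k-1}}\le C\cE,\qquad \E^\delta\sum_{t_k\in S(a)}d_k^{a_k}\le C\cE .
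\end{equation}

The first sum in \eqref{tele} is a sum of martingale differences. A unit Cameron--Martin shift of the Brownian increments in one cell moves $Y$ by at most $C\sqrt\delta$. By (F1), the $k$th difference has conditional variance at most $C\delta\,d_k^{a_k}$. So the first sum has second moment at most $C\cE$, as required.

For the second sum, let $\rho_k=1+|Y_{t_k}|\le CR$, and let $N_k$ be the number of jumps before $t_k$. Let $G_k\in\mathcal F_k$ be the event that $N_k\le\Lambda$ and that the noise has H\"older seminorm at most $\Lambda^2$ on $[0,t_k]$. Then $G'\subset G_k$, and $\Gamma^2\sum_{t_k\in S(a)}(N_k+1)e^{A\rho_k}$ is moderate for every $A$. By the Cauchy--Schwarz inequality, it suffices to find a constant $A$ such that
\begin{equation}\label{goal}
\sum_{0<t_k<T}\E^\delta\Big[\one_{G_k}\,c\delta\,s_{a_{k-1}}(Y_{t_k})\,\frac{e^{-A\rho_k}}{N_k+1}\,(g_k^1-g_k^0)^2\Big]\le C\Lambda\cE .
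\end{equation}

\emph{Step 2: a path between the two frozen labels.}
Fix $k$ and a history in $G_k$, and write $\rho=\rho_k$, so that $\rho\delta\le1$. Suppose $a_{k-1}=0$. The other case follows by exchanging the labels and changing the sign of $\Delta$.

Construct all continuations of the history by Lemma \ref{dyadic} on $[t_k,T]$, with a new family $Z'$. Choose $C_0$ so that $\mathcal A=\{R_{Z'}\le C_0\}$ has probability at least $\frac12$. Let $y$ be the continuation with zero noise. It is bounded by $C\rho$ and is $C\rho$-Lipschitz on $[t_k,T]$. On $\mathcal A$, every continuation $Y$, with any labels in $[0,1]$, stays within distance $C$ of $y$. By \eqref{lip}, for $t,t'\in[t_k,T]$,
\begin{equation}\label{flow}
|\Delta(y_t)-\Delta(y_{t'})|\le C\rho^2|t-t'|,\qquad |\Delta(Y_t)-\Delta(y_t)|\le C\rho\quad\text{on }\mathcal A .
\end{equation}

Divide the grid points of $(t_k,T)$ into consecutive blocks of $\lceil1/(\rho\delta)\rceil$ points, ignoring an incomplete last block. Choose one point uniformly from each block, independently of each other and of $Z'$, and add $t_k$ and $T$. Consecutive points are at most $4/\rho$ apart, so $\Delta(y)$ oscillates by at most $C_1\rho$ between them, for a constant $C_1$. The \emph{nodes} are $t_k$, $T$, and the chosen points at which $|\Delta(y)|\le C_1\rho$.

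Let $u<u'$ be consecutive nodes. Then $\Delta(y)$ has the same sign at all chosen points strictly between them. Hence either $\Delta(y)\le C_1\rho$ on all of $[u,u']$, or $\Delta(y)\ge-C_1\rho$ on all of $[u,u']$.

We change the label on $[t_k,T)$ from the constant $1$ to the constant $0$, one cell at a time. The intervals $[u,u')$ are treated from left to right. To the step that changes cell $j$ we attach a grid path $a'(j)$, which is the path just before or just after this step.
\begin{itemize}
\item If $\Delta(y)\le C_1\rho$ on $[u,u']$, change its cells from left to right, and attach the path before each step. Its only jump in $[t_k,T)$ is at $t_j$, from $0$ to $1$.
\item Otherwise, change the cells from right to left. Attach the path after each step, except for the last step, to which we attach the path before it. If $u'-u=\delta$, the only jump in $[t_k,T)$ is $u$. If $u'-u>\delta$, these jumps form the set $\{u,v,u'\}\setminus\{T\}$ for some $v\in(u,u')$, and the jump at $v$ is from $1$ to $0$.
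\end{itemize}
In all cases $j\in\partial a'(j)$.

Let $a'$ be a possible value of $a'(j)$. It has at most three jumps in $[t_k,T)$. Put $S'=S(a')\cap(t_k,T)$. By \eqref{flow} and the choice of direction, $s_{a'_{v-}}(Y_v)\ge e^{-C\rho}$ on $\mathcal A$, for every $v\in S'$ and every continuation $Y$. If $|S'|\ge2$, the event $a'(j)=a'$ forces $|S'|-1$ specified points of $S'$ to be nodes, and so it has probability at most $(\rho\delta)^{|S'|-1}$. In all cases we obtain, on $\mathcal A$,
\begin{equation}\label{congestion}
\delta\,\PP\big(a'(j)=a'\big)\le\rho^2\delta^{|S'|}\le e^{C\rho}\prod_{v\in S'}c\delta\,s_{a'_{v-}}\big(Y^{a',j,\theta}_v\big).
\end{equation}

\emph{Step 3: the cost of the path.}
Let $F^e$ be the value of $F$ on the continuation with constant label $e$. By (F1),
\[
\big|g_k^e-\E[F^e\mid\mathcal A]\big|^2\le2\operatorname{Var}F^e\le Cd_k^e .
\]
Also, $F^1-F^0=\sum_{j\ge k}\int_0^1\partial_\theta F(Y^{a'(j),j,\theta})\dd\theta$. By \eqref{speed}, $\sum_j\int_0^1\E|\partial_\theta Y^{a'(j),j,\theta}|_\omega^2\dd\theta\le C\delta\Lambda$. The Cauchy--Schwarz inequality and \eqref{congestion} now give
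\begin{multline}\label{Dk}
(g_k^1-g_k^0)^2\le C(d_k^0+d_k^1)\\
+C\Lambda e^{C\rho}\sum_{a'}\sum_{j\in\partial a',\,j\ge k}\int_0^1\E\Big[\one_{\mathcal A}\,|\nabla F(Y^{a',j,\theta})|_\omega^2\prod_{v\in S'}c\delta\,s_{a'_{v-}}(Y_v^{a',j,\theta})\Big]\dd\theta .
\end{multline}
Here $a'$ ranges over the grid paths that extend the history and have at most three jumps in $[t_k,T)$.

\emph{Step 4: summation over histories.}
Insert \eqref{Dk} into \eqref{goal}, with $A$ large enough to cancel $e^{C\rho}$. By \eqref{dk}, the terms $d_k^0+d_k^1$ contribute at most $C\cE$.

Consider the remaining term. The density of the history with respect to its Gaussian law is at most the product of the factors $c\delta s$ over its jumps. If $t_k\in S(a')$, the factor $c\delta s_{a_{k-1}}(Y_{t_k})$ in \eqref{goal} completes the product over $S(a')$; for a given $a'$ this happens for at most three values of $k$. If $t_k\notin S(a')$, we bound this factor by $c\delta$, and these bounds sum to at most $cT$.

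The Gaussian history and its continuation together form a Gaussian noise whose label is $a'$ with the value $\theta$ on cell $j$. On $G_k\cap\mathcal A$ its H\"older seminorm is at most $\Lambda^2+C$, and $N(a')\le N_k+3$. We realize this noise by Lemma \ref{dyadic} on $[0,T]$. The remaining term is then at most
\[
C\Lambda\sum_{a:\,N\le\Lambda+3}\frac1{N+1}\sum_{j\in\partial a}\int_0^1\E\Big[\one_{R_Z\le C\Lambda^2}\,|\nabla F(Y^{a,j,\theta})|_\omega^2\prod_{v\in S(a)}c\delta\,s_{a_{v-}}(Y_v^{a,j,\theta})\Big]\dd\theta .
\]
By Lemma \ref{dyadic}, $\|Y^{a,j,\theta}-Y^a\|_\infty\le CR_Z\delta^{1/4}$. By \eqref{lip}, replacing $Y^{a,j,\theta}$ with $Y^a$ in the product changes it by a factor of at most $\exp(C\Lambda^5\delta^{1/4})\le C$. The product is therefore at most $Cp^\delta(a,Z)$, and \eqref{energy} gives \eqref{goal}.
\end{proof}

The weight $w$ is not moderate. The next lemma removes it by separating close jumps.

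\begin{lem}[Close jumps]\label{weight}
If $\Gamma$ is moderate and vanishes outside $G$, then
\[
\E^\delta\big[w\,\Gamma\,|F(Y)-g|\big]\le C\sqrt{\Lambda\cE}.
\]
\end{lem}

\begin{proof}
Lemma \ref{poincare} covers the term $1$ in $w$. For the other terms, fix $(a,Z)$ and $v\in S(a)$, and put $\ell=((N(a)+1)R_Z^2)^{-4}$. Move the jump $v$ to the right, one cell at a time, for a number of steps drawn uniformly from $\{0,\dots,\lfloor\ell/\delta\rfloor\}$. Stop earlier if it reaches the next jump, in which case both disappear, or if it reaches $T$, in which case it disappears. Call the final path $a^*$.

Let $a'$ be any path visited, including $a^*$. By Lemma \ref{dyadic} and \eqref{lip}, the logarithm of the rate at each surviving jump, including the moving one, has changed by at most $CR_Z^2\ell^{1/4}=C/(N(a)+1)$. Hence
\begin{equation}\label{move}
p^\delta(a,Z)\le C\delta^{N(a)-N(a')}p^\delta(a',Z).
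\end{equation}
Denote a step by $(a',j)$, where $a'$ is the path before the step and $j\in\partial a'$ is the cell changed. Then
\begin{equation}\label{split}
|F(Y^a)-g|\le|F(Y^{a^*})-g|+\sum_{\text{steps }(a',j)}\int_0^1|\nabla F(Y^{a',j,\theta})|_\omega\,|\partial_\theta Y^{a',j,\theta}|_\omega\dd\theta .
\end{equation}
We multiply by $p^\delta(a,Z)\Gamma(a,Z)(v-v^-)^{-1/2}$, sum over $a$ and $v$, and take expectations. The time $v^-$ can be computed from $v$ and any visited path. For a fixed grid path, the sum of $\delta(v-v^-)^{-1/2}$ over all grid times $v\in(0,T)$ is at most $C(N+1)$.

Group the first terms of \eqref{split} according to $a^*$. By \eqref{move}, they contribute at most $C\,\E^\delta[\Gamma_1|F(Y)-g|]$, where
\[
\Gamma_1(a^*,Z)=\sum_{a,v}\delta^{N(a)-N(a^*)}\,\PP(a^*\mid a,v,Z)\,(v-v^-)^{-1/2}\,\Gamma(a,Z).
\]
Fix $a^*$ and $v$. If no jump has disappeared, then $a$ is determined and the probability is at most $\delta/\ell$. If one has disappeared, $a$ is again determined. If two have disappeared, there are at most $T/\delta$ choices of $a$. So $\Gamma_1$ is bounded by a combination of the functions $\Gamma(a,Z)/\ell$, with $N(a)\le N(a^*)+2$, whose coefficients are deterministic and sum to at most $C(N(a^*)+1)$. Since $1/\ell$ is moderate, Minkowski's inequality shows that $\Gamma_1$ is moderate. It vanishes outside $G'$, because $N(a^*)\le N(a)$ and $R(M^{a^*})\le CR(M^a)$. Lemma \ref{poincare} bounds this contribution by $C\sqrt{\Lambda\cE}$.

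Group the other terms according to $(a',j)$. The path $a$ is determined by $(a',j,v)$, and $N(a)=N(a')$. Thus $\Gamma_2(a',j,Z)=\sum_v\delta(v-v^-)^{-1/2}\Gamma(a,Z)$ is moderate, uniformly in $j$. By \eqref{move}, the Cauchy--Schwarz inequality and \eqref{energy}, these terms contribute at most
\[
\frac{C\sqrt\cE}{\delta}\Big(\sum_{a'}(c\delta)^{N(a')}(N(a')+1)\sum_{j\in\partial a'}\int_0^1\E\big[\Gamma_2^2\,|\partial_\theta Y^{a',j,\theta}|_\omega^2\big]\dd\theta\Big)^{1/2}.
\]
By H\"older's inequality, \eqref{speed} and \eqref{count}, this is at most $C\sqrt{\Lambda\cE}$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{upper}]
Since $\E^\delta f=1$, Lemma \ref{reduce}(i) and Lemma \ref{weight} give
\[
|\nu(F)-\mu(F)|=\big|\E^\delta[(f-1)(F(Y)-g)]\big|\le C\delta\sqrt\Lambda\,\|\nabla F\|_{L^2(\lambda)}
\]
for every smooth $F$ with compact support. By the Riesz representation theorem, there is a vector field $V$ such that $\nu(F)-\mu(F)=\int\langle\nabla F,V\rangle_\omega\dd\lambda$ and $\|V\|_{L^2(\lambda)}\le C\delta\sqrt\Lambda$.

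The curve $\mu_\theta=\frac12((1-\theta)\mu+\theta\nu+\lambda)$ solves the continuity equation with the velocity $V_\theta=\frac12V\,\mathrm d\lambda/\mathrm d\mu_\theta$. Since $\mathrm d\lambda/\mathrm d\mu_\theta\le2$, (F2) gives $\mathcal W_2(\mu_0,\mu_1)\le C\delta\sqrt\Lambda$. Leaving half of the mass in place shows that
\[
\mathcal W_2(\mu,\mu_0)\le\frac{\mathcal W_2(\mu,\lambda)}{\sqrt2},\qquad
\mathcal W_2(\nu,\mu_1)\le\frac{\mathcal W_2(\nu,\lambda)}{\sqrt2}\le\frac{\mathcal W_2(\nu,\mu)+\mathcal W_2(\mu,\lambda)}{\sqrt2}.
\]
The triangle inequality and \eqref{lambda} yield $(1-2^{-1/2})\,\mathcal W_2(\mu,\nu)\le C\delta\sqrt\Lambda$, uniformly in $\omega$.

Now consider the couplings $\pi$ of the two laws of $Y$ on $C([0,T];\R^{2n})$, under $\PP^\delta$ and under $f\PP^\delta$. They form a weakly compact convex set, and every coupling of $\mu$ and $\nu$ extends to such a $\pi$. The function $H(\pi,\omega)=\int|y-y'|_\omega^2\,\pi(\mathrm dy,\mathrm dy')$ is affine in each variable and lower semicontinuous in $\pi$. By (F3), a single $\pi$ satisfies $H(\pi,\omega)\le C\delta^2\Lambda$ for all $\omega$, and in particular for all Dirac masses. Gluing $\pi$ with the coupling of Lemma \ref{reduce}(ii) proves the theorem.
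\end{proof}

\subsection*{Proof of theorem \ref{lower}}

\begin{proof}
Take any coupling of $X$ and $Y$. The labels are determined by the quadratic variations, so the labels and the noises are defined on the same space. Let $x$ and $y$ be the first coordinates of $(2B)^{-1/2}X^{(1)}$ and $\eta^{-1}(2B)^{-1/2}Y^{(1)}$. Each is the sum of a $CR$-Lipschitz path and a scalar noise, with variance rates $\tau(\alpha_t)$ and $\tau(a_t)$ respectively. Put
\[
D=\|x-y\|_{L^2(0,T)},\qquad \varepsilon=\delta+\|D\|_2 .
\]
Since $\varepsilon^2\le C\int_0^T\E|X_t-Y_t|^2\dd t+C\delta^2$, it suffices to prove $\varepsilon\ge\delta\sqrt\Lambda/C$. We may assume that $\varepsilon\le\delta\sqrt\Lambda$. Whenever a nonnegative quantity depends on only one of the two processes, we estimate it under $\gamma_\alpha$ or $\gamma_a$ and then use \eqref{dom}.

\medskip\noindent\emph{Step 1: the labels differ in mean.}
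We find a smooth $\varphi\ge0$ with compact support in $(0,T)$, independent of $\delta$, such that
\begin{equation}\label{bias}
\E\,\mathcal I\ge\delta/C,\qquad\text{where }\ \mathcal I=\int_0^T\varphi(t)\big(\tau(\alpha_t)-\tau(a_t)\big)\dd t .
\end{equation}
The derivative of $\E\alpha_t$ is $c\,\E[(1-\alpha_t)s_0(X_t)-\alpha_ts_1(X_t)]$, which tends to $2c_0:=c\,s_0(\bm\xi_0)>0$ as $t\to0$. So $\E[\alpha_t-\alpha_{\ul t}]\ge c_0(t-\ul t)$ for $t\le t_*$, if $t_*$ is small. Next, $a_t=1$ requires a jump in $(0,t]$. By Lemma \ref{reduce}(i) and (iii), and by prescribing at most three jumps,
\[
|\E\alpha_{\ul t}-\E a_t|\le C\delta\sum_{a:\,S(a)\cap(0,t]\ne\emptyset}(C\delta)^{N(a)}w(a)+C\delta^4\le C\delta\sqrt t+C\delta^4 .
\]
For $\varphi$ supported in $(0,t_*)$ with integral one, it follows that
\[
\E\,\mathcal I\ge(\tau_2-\tau_1)\big(c_0/2-C\sqrt{t_*}\big)\delta-o(\delta).
\]
A small $t_*$ gives \eqref{bias}.

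\medskip\noindent\emph{Step 2: the jumps can be matched.}
Fix a smooth even function $\chi$ supported in $(-1,1)$, with $\chi(0)=1$ and $\int\chi^2=1$. For a scalar path $z$, put
\[
\zeta_h(z,t)=h^{-1/2}\int\chi\Big(\frac{r-t}h\Big)\dd z_r=-h^{-3/2}\int\chi'\Big(\frac{r-t}h\Big)z_r\dd r .
\]
The Lipschitz part of $x$ or $y$ contributes $O(R\sqrt h)$ to this coefficient.

Split an interval $J\subset[0,T]$ into $m$ pieces $[t-h,t+h]$ of equal length. Say that $(J,m)$ is \emph{misleading for $x$} if $\alpha$ equals a constant $e$ on $J$, and the root mean square of the $m$ coefficients $\zeta_h(x,t)$ differs from $\sqrt{\tau(e)}$ by more than $(\sqrt{\tau_2}-\sqrt{\tau_1})/3$. Use the same definition for $y$ and $a$. If $\alpha=e$ on $J$, the noise parts of the coefficients are independent $\mathcal N(0,\tau(e))$ variables under $\gamma_\alpha$. Since $h\le T/m$ and $R$ has Gaussian tails,
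\begin{equation}\label{mislead}
\gamma_\alpha\big((J,m)\text{ is misleading for }x\big)\le Ce^{-m/C},
\end{equation}
and similarly for $y$.

Suppose that $\alpha$ and $a$ are different constants on $J$, and that $(J,m)$ is misleading for neither path. Then $m/C\le\sum_t\zeta_h(x-y,t)^2\le Ch^{-2}\int_J|x-y|^2$, that is,
\begin{equation}\label{detect}
|J|^2\le Cm\int_J|x_r-y_r|^2\dd r .
\end{equation}

Let $\mathcal H$ be the set of integer powers of $2$ in $[\delta^{0.8},\delta^{0.75}]$. Its cardinality $n_*$ is of order $\Lambda$. Let $\Omega_1$ be the event on which the following three conditions hold.
\begin{itemize}
\item $N(\alpha)\le\Lambda$ and $N(a)\le\Lambda$.
\item For $m=\lceil\Lambda^2\rceil$, no dyadic subinterval of $[0,T]$ of length at least $\delta/4$ is misleading for $x$ or $y$.
\item $|h^j\partial_t^j\zeta_h(x,t)|\le\delta^{-0.01}$ for $j=0,1,2$, all $h\in\mathcal H$ and all $t\in[h,T-h]$.
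\end{itemize}
Then $\PP(\Omega_1^c)\le C\delta^4$. For the second condition, use \eqref{mislead} and a union bound. For the third, the variables $h^j\partial_t^j\zeta_h(x,t)$ with $j\le3$ have bounded moments of every order. The fundamental theorem of calculus therefore gives $\E\sup_t|h^j\partial_t^j\zeta_h(x,t)|^q\le C_q/h$ for $j\le2$, and we apply Markov's inequality with a large $q$.

Every subinterval of $[0,T]$ of length at least $\ell$ contains a dyadic interval with length in $(\ell/4,\ell/2]$. On $\Omega_1$, \eqref{detect} thus shows that each interval on which the labels are different constants has length at most $C\Lambda(D+\delta)$. Hence $\int_0^T|\alpha_t-a_t|\dd t\le C\Lambda^2(D+\delta)$ on $\Omega_1$.

Call a label path \emph{separated} if all its runs have length at least $\delta^{0.7}$. Let $\Omega_2$ be the part of $\Omega_1$ on which $D\le\delta^{0.85}$ and both label paths are separated. Then $\PP(\Omega_2^c)\le C\Lambda\delta^{0.3}$, and so
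\[
\E\big[|\mathcal I|\one_{\Omega_2^c}\big]\le C\Lambda^2\varepsilon\,\PP(\Omega_2^c)^{1/2}+C\delta^4=o(\delta).
\]
On $\Omega_2$ the labels disagree on a set of length $o(\delta^{0.7})$. Each jump of one label is therefore within $o(\delta^{0.7})$ of exactly one jump of the other, which has the same direction. Write these pairs as $u_i\in S(\alpha)$ and $v_i\in S(a)$, and put $d_i=v_i-u_i$. The labels disagree exactly between $u_i$ and $v_i$, and $\E[\one_{\Omega_2}\sum_id_i^2]\le C\Lambda^3\varepsilon^2$. With $\vartheta_i=\tau(\alpha_{u_i})-\tau(\alpha_{u_i-})$, we obtain
\begin{equation}\label{shift}
\E\,\mathcal I=\E\Big[\one_{\Omega_2}\sum_i\varphi(u_i)\vartheta_id_i\Big]+o(\delta).
\end{equation}

\medskip\noindent\emph{Step 3: a bound on the displacements without logarithms.}
We claim that
\begin{equation}\label{three}
\E\Big[\one_{\Omega_2}\sum_i|d_i|^{3/2}\Big]\le C\varepsilon^{3/2}.
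\end{equation}
The terms with $|d_i|<\varepsilon$ contribute at most $C\varepsilon^{3/2}$. For an integer $l\ge0$, put $\ell=2^l\varepsilon$ and $m=\lceil2^{l/4}\rceil$. If $\ell\le|d_i|<2\ell$, choose a dyadic interval $J_i$ between $u_i$ and $v_i$ with length in $(\ell/4,\ell/2]$. These intervals are disjoint. By \eqref{detect}, at most $CmD^2/\ell^2$ of the pairs $(J_i,m)$ are misleading for neither path.

Each $J_i$ lies within $2\ell$ of a jump of $\alpha$. It therefore belongs to a family of at most $CN(\alpha)$ intervals determined by $\alpha$ alone. By \eqref{mislead}, the expected number of pairs that are misleading for $x$ is at most $Ce^{-m/C}$. The same holds for $y$. The expected number of indices with $\ell\le|d_i|<2\ell$ is thus at most $C2^{-7l/4}$. Multiplying by $(2\ell)^{3/2}$ and summing over $l$ proves \eqref{three}.

\medskip\noindent\emph{Step 4: a statistic with almost zero mean.}
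Put $\bar\tau=(\tau_1+\tau_2)/2$ and
\[
\Xi(z,t)=\frac1{n_*}\sum_{h\in\mathcal H}h\big(\zeta_h(z,t)^2-\bar\tau\big),
\]
\[
\mathcal T_x=\sum_{u\in S(\alpha)}\varphi(u)\,\Xi(x,u),\qquad
\mathcal T_y=\sum_{v\in S(a)}\varphi(v)\,\Xi(y,v).
\]
We claim that
\begin{equation}\label{centered}
\E[\one_{\Omega_2}\mathcal T_x]=o(\delta),\qquad \E[\one_{\Omega_2}\mathcal T_y]=o(\delta).
\end{equation}
Since $\|\mathcal T_x\|_{10}\le C\delta^{0.75}$, any subset of $\Omega_2^c$ contributes at most $C\delta^{0.75}(\Lambda\delta^{0.3})^{0.9}=o(\delta)$. We may thus replace $\Omega_2$ by the event that $\alpha$ is separated.

Fix a separated $\alpha$, a jump $u$ and $h\in\mathcal H$. Under $\gamma_\alpha$, the noise part $\zeta$ of $\zeta_h(x,u)$ is $\mathcal N(0,\bar\tau)$. Write $M=M^\circ+\zeta\,\Psi$, where $\Psi_t=\operatorname{Cov}(M_t,\zeta)/\bar\tau$. Then $M^\circ$ is independent of $\zeta$, and $\|\Psi\|_\infty\le C\sqrt h$. By \eqref{gron} and \eqref{lip},
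\[
|p(\alpha,M)-p(\alpha,M^\circ)|\le C^{N+1}(R+|\zeta|)\,|\zeta|\sqrt h .
\]
Since $\E_{\gamma_\alpha}[p(\alpha,M^\circ)(\zeta^2-\bar\tau)]=0$, we get
\[
\big|\E_{\gamma_\alpha}\big[p(\alpha,M)(\zeta_h(x,u)^2-\bar\tau)\big]\big|\le C^{N+1}\sqrt h .
\]
After summing over $u$ and $h$ and integrating over $\alpha$, the total is at most $C\max_{\mathcal H}h^{3/2}=o(\delta)$. The proof for $y$ is the same, with $\delta^{-N}p^\delta$ in place of $p$.

\medskip\noindent\emph{Step 5: comparison of the two statistics.}
On $\Omega_2$, write $\mathcal T_y-\mathcal T_x=\mathcal J_1+\mathcal J_2$, where
\[
\mathcal J_1=\sum_i\varphi(v_i)\big(\Xi(y,v_i)-\Xi(x,v_i)\big),\qquad
\mathcal J_2=\sum_i\big(\varphi(v_i)\Xi(x,v_i)-\varphi(u_i)\Xi(x,u_i)\big).
\]

For fixed $v$, the functions $h^{-1/2}\chi'((\cdot-v)/h)$ at scales $h\le h'$ have inner products $O(\sqrt{h/h'})$. By Schur's test their Gram matrix has bounded norm, so $\sum_hh^2\zeta_h(x-y,v)^2\le CD^2$. Using $|A^2-A'^2|\le2|A||A-A'|+|A-A'|^2$, we get
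\[
|\Xi(y,v)-\Xi(x,v)|\le\frac{CD}{\sqrt{n_*}}\Big(\frac1{n_*}\sum_h\zeta_h(y,v)^2\Big)^{1/2}+C\delta^{-0.8}D^2 .
\]
The sum of the square roots over $v\in S(a)\cap\operatorname{supp}\varphi$ depends only on the scheme and has a bounded second moment. Therefore
\begin{equation}\label{J1}
\E\big[\one_{\Omega_2}|\mathcal J_1|\big]\le C\varepsilon/\sqrt{n_*}+o(\delta).
\end{equation}

On $\Omega_2$ we have $|\varphi'\,\Xi(x,\cdot)|\le C\delta^{0.73}$ and $|\partial_t^2(\varphi\,\Xi(x,\cdot))|\le C\delta^{-0.82}$. Taylor's formula and the bound on $\sum_id_i^2$ from Step 2 give
\[
\E[\one_{\Omega_2}\mathcal J_2]=\E\Big[\one_{\Omega_2}\sum_i\varphi(u_i)\,\partial_t\Xi(x,u_i)\,d_i\Big]+o(\delta).
\]
Here $\partial_t\Xi=-\frac2{n_*}\sum_h\zeta_h\tilde\zeta_h$, where $\tilde\zeta_h$ is defined like $\zeta_h$ with $\chi'$ in place of $\chi$.

Fix a separated $\alpha$ and work under $\gamma_\alpha$. Removing the Lipschitz part of $x$ changes $\partial_t\Xi(x,u_i)$ by $O(\delta^{0.375})$ in $L^3$. For the noise parts,
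\[
-2\,\E[\zeta_h\tilde\zeta_h]=-2\tau(\alpha_{u_i-})\int_{-1}^0\chi\chi'-2\tau(\alpha_{u_i})\int_0^1\chi\chi'=\vartheta_i .
\]
Coefficients at scales $h\le h'$ have covariance $O(\sqrt{h/h'})$. By Wick's formula, the products $\zeta_h\tilde\zeta_h$ have covariances $O(h/h')$, so their average has variance at most $C/n_*$. The $L^3$ and $L^2$ norms of Gaussian polynomials of degree two are comparable. Hence
\[
\E\Big[\one_{\Omega_2}\sum_i|\partial_t\Xi(x,u_i)-\vartheta_i|^3\Big]\le Cn_*^{-3/2}.
\]
H\"older's inequality, \eqref{three} and \eqref{shift} now give
\begin{equation}\label{J2}
\E[\one_{\Omega_2}\mathcal J_2]=\E\,\mathcal I+O(\varepsilon/\sqrt{n_*})+o(\delta).
\end{equation}

Combining \eqref{centered}, \eqref{J1} and \eqref{J2}, we find $\E\,\mathcal I\le C\varepsilon/\sqrt\Lambda+o(\delta)$, uniformly over the couplings considered. By \eqref{bias}, $\varepsilon\ge\delta\sqrt\Lambda/C$.
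\end{proof}

\subsection*{Proof of theorem \ref{common}}

\begin{proof}
Let $M'=\int_0^\cdot\sigma_{\alpha_r}\dd W_r$ and $M=\int_0^\cdot\sigma_{a_r}\dd W_r$. By It\^o's isometry,
\[
\E|M'_T-M_T|^2=\|\sigma_1-\sigma_0\|_F^2\;\E\int_0^T|\alpha_t-a_t|\dd t .
\]
If $N(\alpha)=1$ and $R(M')$ is at most a fixed constant, then $p(\alpha,M')\ge1/C$. Hence, with probability at least $1/C$, the label $\alpha$ has exactly one jump and this jump lies in the middle third of a cell. Since $a$ is constant on cells, $\int_0^T|\alpha_t-a_t|\dd t\ge\delta/3$ on this event. Thus $\|M'_T-M_T\|_2\ge\sqrt\delta/C$.

On the other hand, with $\bar X=\Phi(M)$,
\[
M'_T-M_T=X_T-\bar X_T-\int_0^T\big(b(X_t)-b(\bar X_t)\big)\dd t ,
\]
and $\E\|\bar X-Y\|_\infty^2\le C\delta^2$ by Lemma \ref{quad}. Therefore $\sqrt\delta\le C\sup_{t\le T}\|X_t-Y_t\|_2+C\delta$, which proves the theorem for small $\delta$.
\end{proof}

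\end{document}
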